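# The Price of Splitting in Davis–Yin Splitting: Optimal Parameters and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi and Ryu bounded the contraction factor of Davis–Yin splitting (DYS) for $f+g+h$ using scaled relative graphs (SRG). They compared it with forward-backward splitting (FBS) run with the proximal operator of $f+g$. We ask what it costs to split $f+g$ when both methods are optimally tuned. We determine the optimal contraction factor of DYS with two step sizes, and show that it equals that of FBS exactly when one explicit inequality holds. On the operator classes of the SRG analysis, no deterministic method that makes the same sequence of oracle calls improves on tuned DYS, even by a constant factor.

## 1. Introduction

We study the problem
$$\underset{x\in\mathcal H}{\text{minimize}}\quad f(x)+g(x)+h(x)$$
on a real Hilbert space $\mathcal H$, with $f,g,h$ closed, convex and proper, and $h$ smooth. Put $A=\partial f$, $B=\partial g$, $C=\nabla h$, and write $J_{\alpha A}=(I+\alpha A)^{-1}$. With parameters $\alpha,\beta,\lambda>0$, DYS iterates the map $T$ given by
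$$x=J_{\beta B}z,\qquad y=J_{\alpha A}\Big(x-\frac{\alpha}{\beta}(z-x)-\alpha Cx\Big),\qquad Tz=z+\lambda(y-x).\tag{1}$$
The original method [2] has $\alpha=\beta$. The form with two step sizes is due to Dao and Phan [5]. Up to rescaling $z$ and $\lambda$, it is the original method applied after moving a multiple of $\|x\|^2$ from $g$ to $f$.

Yi and Ryu [1] give each of the three functions its own strong convexity and smoothness constants. They bound the Lipschitz constant of $T$ for $\alpha=\beta$, and report that their bounds are generally below a known bound for FBS applied to $f+g$ and $h$. Yet FBS uses the proximal operator of $f+g$, the very computation that DYS is designed to avoid. This raises a question about the methods themselves: *how much is lost by splitting $f+g$, and when is nothing lost?*

We answer both parts exactly. For example, let $h$ be $1$-strongly convex and $100$-smooth, and let $g$ be nonsmooth. Then DYS attains the optimal FBS factor $99/101$ on all problems with $2474$-smooth $f$. For $2475$-smooth $f$, no choice of parameters does.

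### 1.1. Prior works

Analytic linear rates for DYS appear in Davis and Yin [2], Condat and Richtárik [7], Lee, Yi, and Ryu [3], and Yi and Ryu [1]. The last two use the SRG of Ryu, Hannah, and Yin [4]. These works bound the rate for given parameters. Ryu, Taylor, Bergeling, and Giselsson [6] compute tight factors and select parameters numerically by semidefinite programming.

Optimal parameters are known analytically when $h=0$. See Giselsson and Boyd [8] and, closest to our setting, Briceño-Arias and Roldán [9] and Briceño-Arias, Roldán, and Taylor [10]. The latter two redistribute curvature or use unequal step sizes.

Lower bounds that match an algorithm exactly are known for a single smooth strongly convex function [14] and a single contractive operator [15]. Our lower bound uses the resisting oracle of Nemirovski and Yudin [11], a geometrically decaying solution as in Nesterov [12], and interlaced blocks as in Woodworth and Srebro [13]. Our upper bound uses the weighted Cauchy–Schwarz step of [1]. The new ingredient is an extremal problem on two SRGs, whose solution supplies both the optimal parameters and the hard instance.

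### 1.2. Preliminaries

**Constants.** Let $\mathcal F_{\mu,L}$ be the class of closed, proper, $\mu$-strongly convex, $L$-smooth functions, where $L=\infty$ imposes no smoothness. We take $f\in\mathcal F_{\mu_f,L_f}$, $g\in\mathcal F_{\mu_g,L_g}$ and $h\in\mathcal F_{\mu_h,L_h}$, with $0\le\mu<L$ in each case. Throughout, we assume
$$L_h<\infty,\qquad \min\{L_f,L_g\}<\infty,\qquad m:=\mu_f+\mu_g+\mu_h>0 .$$
With the convention $1/\infty=0$, put
$$c=\frac{L_h+\mu_h}{2},\quad r=\frac{L_h-\mu_h}{2},\quad M=m+2r,\quad \ell_f=L_f-\mu_f,\quad \theta_f=\Big(1+\frac{M+m}{\ell_f}\Big)^{-1},$$
and define $\ell_g,\theta_g$ likewise.

**Scaled relative graphs.** Let
$$\chi_f(z)=\frac{|z-\mu_f|^2}{\ell_f}-\operatorname{Re}(z-\mu_f),\qquad K_f=\{z\in\mathbb C:\chi_f(z)\le0\}.$$
This is the disk with diameter $[\mu_f,L_f]$, or a half-plane if $L_f=\infty$. For real $\varepsilon$, its boundary contains $\mu_f+\pi_f(\varepsilon)$, where
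$$\pi_f(\varepsilon)=\frac{i\varepsilon}{1+i\varepsilon/\ell_f}=i\varepsilon+\frac{\varepsilon^2}{\ell_f}+O(\varepsilon^3).$$
Let $\mathcal D_f$ be the class of maximal monotone operators such that every difference $(y,v)$ of two points of the graph satisfies
$$\|v-\mu_fy\|^2/\ell_f\le\langle v-\mu_fy,\,y\rangle.\tag{2}$$
The same notation applies to $g$ and $h$. In particular, $K_h$ has center $c$ and radius $r$. If (2) holds and $y\ne0$, the SRG point $z=\frac{\|v\|}{\|y\|}e^{i\angle(v,y)}$ lies in $K_f$, and
$$\|v-sy\|=|z-s|\,\|y\|\qquad\text{for all } s\in\mathbb R.\tag{3}$$

**Fact 1** ([4, Proposition 2]). *The SRG of $\partial\mathcal F_{\mu_f,L_f}$ is $K_f$, together with $\infty$ if $L_f=\infty$. In particular, $\partial\mathcal F_{\mu_f,L_f}\subseteq\mathcal D_f$.*

Thus $\mathcal D_f,\mathcal D_g,\mathcal D_h$ consist of the maximal monotone members of the SRG-full classes used in [1].

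**Fact 2** (Ptolemy's inequality). *If $d_1+d_2+d_3+d_4=0$ in $\mathcal H$, then*
$$\|d_1+d_2\|\,\|d_2+d_3\|\le\|d_1\|\|d_3\|+\|d_2\|\|d_4\|.$$

**Planar instances.** A *planar instance* is a triple of quadratic forms $f,g,h$ on $\mathbb R^2\cong\mathbb C$ in the given function classes. Its map $T$ is linear. Substituting complex numbers for $A,B,C$ in (1) gives
$$\zeta(z_f,z_g,z_h)=1-\frac{\lambda\alpha\,(z_f+z_g+z_h)}{(1+\alpha z_f)(1+\beta z_g)}.\tag{4}$$
The next fact is a two-point interpolation argument in the spirit of [6].

**Fact 3.**

1. *If $z_f\in\operatorname{int}K_f$, $z_g\in\operatorname{int}K_g$ and $z_h\in K_h$, then some planar instance has $T1=\zeta(z_f,z_g,z_h)$.*
2. *Let $z_f\in K_f$, $z_g\in K_g$ and $z_h\in\operatorname{int}K_h$, with $\zeta(z_f,z_g,z_h)$ real. Then every real number close enough to this value is an eigenvalue of $T$ for some planar instance.*

*Proof.* Let $z$ lie in the disk with diameter $[\mu,L]$ and center $o$, and let $x\neq0$. The map $w\mapsto ow+(z-o)(x/\bar x)\bar w$ is symmetric, has eigenvalues $o\pm|z-o|\in[\mu,L]$, and sends $x$ to $zx$. An interior point of the half-plane $\operatorname{Re}z\ge\mu$ lies in such a disk for large $L$.

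Put $x=1/(1+\beta z_g)$ and $y=(1-\alpha z_g-\alpha z_h)x/(1+\alpha z_f)$. Choose Hessians with $Bx=z_gx$, $Cx=z_hx$ and $Ay=z_fy$, where $A=\mu_fI$ if $y=0$. Then (1) gives the first claim.

Solving (4) for $z_h$ expresses it as a continuous function of $(z_f,z_g,\zeta)$. So we may perturb $\zeta$ along $\mathbb R$, and move $z_f,z_g$ into the interiors, while keeping $z_h\in K_h$. The second claim now follows from the first. ∎

**The FBS baseline.** The map $\operatorname{Prox}_{\gamma(f+g)}(I-\gamma\nabla h)$ with $\gamma=1/c$ has contraction factor
$$\rho_{\rm FBS}=\frac{r}{c+\mu_f+\mu_g}=\frac{M-m}{M+m}.$$
No step size or relaxation does better. Indeed, take scalar quadratics with curvatures $(\mu_f,\mu_g,\mu_h)$ and $(\mu_f,\mu_g,L_h)$. Relaxed FBS multiplies by $1-\eta m$ and $1-\eta M$ for a common $\eta$, and
$$\max\{|1-\eta m|,|1-\eta M|\}\ge\rho_{\rm FBS},\quad\text{with equality only for }\eta=\tfrac{2}{M+m}.\tag{5}$$

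## 2. Optimal contraction factors of DYS

For $z_f\in K_f$ and $z_g\in K_g$, write
$$N_+=|z_f+z_g+c|,\qquad N_-=|z_f+\bar z_g+c|.$$
Both are at least $m+r$. Define
$$\kappa_\star=\max_{z_f\in K_f,\ z_g\in K_g}\frac{N_++r}{N_--r},\qquad \rho_\star=\frac{\kappa_\star-1}{\kappa_\star+1}.\tag{6}$$
The ratio equals $M/m>1$ at $(\mu_f,\mu_g)$, so $\rho_\star\ge\rho_{\rm FBS}$. The maximum exists because one of the two sets is compact, and the ratio tends to $1$ uniformly as the other variable tends to infinity.

**Theorem 1 (optimal parameters).**

(a) *There are $a\in[\mu_f,L_f)$ and $b\in[\mu_g,L_g)$ such that, with*
$$\alpha=\frac1{b+c},\qquad\beta=\frac1{a+c},\qquad\lambda=\frac{a+b+c}{a+c},\tag{7}$$
*the map $T$ is $\rho_\star$-Lipschitz for all $A\in\mathcal D_f$, $B\in\mathcal D_g$, $C\in\mathcal D_h$.*

(b) *For all $\alpha,\beta,\lambda>0$ and $0\le\rho<\rho_\star$, there is a planar instance on which $T$ is not $\rho$-Lipschitz.*

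(c) *With the parameters in (a), the supremum of the spectral radius of $T$ over planar instances is $\rho_\star$.*

The proof gives $a$ and $b$ explicitly in terms of a maximizer of (6).

**Theorem 2 (when splitting is free).** *The following are equivalent.*

(i) *The constants satisfy*
$$\theta_f\,\theta_g\le\rho_{\rm FBS}^2.\tag{8}$$

(ii) *$\rho_\star=\rho_{\rm FBS}$.*

(iii) *For some $\alpha,\beta,\lambda>0$, the spectral radius of $T$ is at most $\rho_{\rm FBS}$ on every planar instance.*

*In this case, Theorem 1(a) holds with $a=\mu_f$ and $b=\mu_g$.*

By (iii), the threshold does not depend on measuring progress one step at a time. If (8) fails, every tuning of DYS has an asymptotic rate worse than $\rho_{\rm FBS}$ on some convex quadratic problem in $\mathbb R^2$.

An *$n$-round cyclic method* starts from a point $z^0$. In each round it evaluates a resolvent of $B$, then $C$, then a resolvent of $A$. The query points, the step sizes, and the output $z^n$ are arbitrary deterministic functions of the earlier answers. This allows momentum, adaptive step sizes and unlimited memory.

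**Theorem 3 (matching lower bound).** *Let $\dim\mathcal H=\infty$. For every $n$-round cyclic method, there are affine operators $A\in\mathcal D_f$, $B\in\mathcal D_g$, $C\in\mathcal D_h$ with the following property. If $x^\star$ is the zero of $A+B+C$, then for every $\beta\ge0$ the point $z^\star=x^\star+\beta Bx^\star$ satisfies*
$$\|z^n-z^\star\|\ge\rho_\star^{\,n}\,\|z^0-z^\star\|>0.$$
*If $L_f,L_g<\infty$, then $A$ and $B$ can be taken to be gradients of convex quadratics.*

The case $\beta=0$ bounds the distance to the solution. For $\beta$ as in (7), $z^\star$ is the fixed point of $T$, and Theorem 1 gives $\|T^nz^0-z^\star\|\le\rho_\star^n\|z^0-z^\star\|$. So the two bounds coincide for every $n$.

**Corollary 4 (explicit values).** *Let $\ell=\min\{\ell_f,\ell_g\}$ and $\nu=\sqrt{m(m+2\ell)}$. If $\ell_f=\ell_g$, then (8) reads $\nu\le M$, and for $\nu>M$ we have*
$$\kappa_\star=\frac{m+r+\ell}{\nu-r},\qquad a-\mu_f=b-\mu_g=\frac{\nu-M}{2}.$$
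*In general, $\max\{M/m,\sqrt{\ell/(2m)}\}\le\kappa_\star\le M/m+\sqrt{\ell/m}$.*

### 2.1. Proofs

We begin with a sufficient condition for a Lipschitz bound.

**Fact 4.** *Let $a\in K_f$ and $b\in K_g$ be real, and put $k=a+b+c$. Suppose $t_f,t_g,\rho_f,\rho_g>0$ satisfy $t_ft_g=r^2/k^2$ and*
$$\begin{aligned}|z-a|^2+k^2t_f&\le\rho_f\,|z-a+k|^2&&\text{for all }z\in K_f,\\ |z-b|^2+k^2t_g&\le\rho_g\,|z-b+k|^2&&\text{for all }z\in K_g.\end{aligned}\tag{9}$$
*Then, with the parameters (7), $T$ is $\sqrt{\rho_f\rho_g}$-Lipschitz for all $A\in\mathcal D_f$, $B\in\mathcal D_g$, $C\in\mathcal D_h$.*

*Proof.* Run (1) from two inputs. Let $\Delta$ and $\Delta^+$ be the differences of the inputs and of the outputs. Let $(x,u)$, $(x,w)$, $(y,v)$ be the differences of the resulting graph points of $B$, $C$, $A$. Then
$$\Delta=x+\beta u,\qquad y+\alpha v=x-\alpha u-\alpha w,\qquad \Delta^+=\Delta+\lambda(y-x).$$
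Put $d_1=u-bx$, $d_2=ky$, $d_3=v-ay$ and $d_4=w-cx$. By (7), the three relations become
$$\Delta/\beta=d_1+kx,\qquad d_1+d_2+d_3+d_4=0,\qquad\Delta^+/\beta=d_1+d_2.$$
We have $\|d_4\|\le r\|x\|$. By (3) and (9),
$$\|d_3\|^2+k^2t_f\|y\|^2\le\rho_f\|d_2+d_3\|^2,\qquad \|d_1\|^2+k^2t_g\|x\|^2\le\rho_g\|\Delta/\beta\|^2.\tag{10}$$
The first inequality also holds when $y=0$. In that case either $L_f<\infty$ and $v=0$, or $L_f=\infty$ and (9) forces $\rho_f\ge1$. The same applies to the second inequality when $x=0$.

Since $kr=k^2\sqrt{t_ft_g}$, Fact 2, Cauchy–Schwarz and (10) give
$$\|\Delta^+/\beta\|\,\|d_2+d_3\|\le\|d_1\|\|d_3\|+kr\|x\|\|y\|\le\sqrt{\rho_f\rho_g}\,\|\Delta/\beta\|\,\|d_2+d_3\|.$$
This proves the claim if $d_2+d_3\neq0$.

If $d_2+d_3=0$, then (10) gives $d_2=d_3=0$, so $\|\Delta^+/\beta\|=\|d_4\|\le\sqrt{t_f}\cdot k\sqrt{t_g}\,\|x\|$. Taking $z=a$ in (9) gives $t_f\le\rho_f$, and the second inequality in (10) finishes the proof. ∎

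**Proof of Theorem 1.**

*Part (b).* Suppose $T$ is $\rho$-Lipschitz on all planar instances, with $\rho<1$. By Fact 3 and continuity, $|\zeta|\le\rho$ on $K_f\times K_g\times K_h$. Hence $1-\rho\le|1-\zeta|\le1+\rho$ there.

Conjugating $z_g$ does not change the modulus of the denominator in (4). Therefore
$$\frac{|z_f+z_g+z_h|}{|z_f+\bar z_g+z_h'|}\le\frac{1+\rho}{1-\rho}\qquad\text{for all }z_h,z_h'\in K_h.$$
The maximum of the left side over all four variables is $\kappa_\star$. Thus $\rho\ge\rho_\star$.

*Part (a) when (8) holds.* Take $a=\mu_f$ and $b=\mu_g$, so that $2k=M+m$ and $r/k=\rho_{\rm FBS}$. By (8), we can choose $t_f\in[\theta_f,1]$ and $t_g\in[\theta_g,1]$ with $t_ft_g=\rho_{\rm FBS}^2$. Put $\rho_f=t_f$ and $\rho_g=t_g$.

With $w=z-\mu_f$, the first line of (9) reads
$$\frac{1-t_f}{2kt_f}\,|w|^2\le\operatorname{Re}w.$$
This holds on $K_f$, because $t_f\ge\theta_f$ makes the coefficient at most $1/\ell_f$. The second line is symmetric. By Fact 4, $T$ is $\rho_{\rm FBS}$-Lipschitz. Together with (b), this also shows $\rho_\star=\rho_{\rm FBS}$.

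*Part (a) when (8) fails.* For $0<\rho<1$, define
$$\Psi_\rho(z_f,z_g)=\tfrac{1+\rho}{2}N_--\tfrac{1-\rho}{2}N_+ .$$
The ratio in (6) is at most $\frac{1+\rho}{1-\rho}$ exactly when $\Psi_\rho\ge r$, and the cases of equality correspond.

*Step 1: the maximizer is not real.* At $z_f=\mu_f+\pi_f(s\varepsilon)$ and $z_g=\mu_g+\pi_g(t\varepsilon)$,
$$N_\pm=m+r+\varepsilon^2\Big(\frac{s^2}{\ell_f}+\frac{t^2}{\ell_g}+\frac{(s\pm t)^2}{M+m}\Big)+O(\varepsilon^3).$$
Consequently,
$$\Psi_{\rho_{\rm FBS}}=r+\frac{\varepsilon^2}{M+m}\Big[\rho_{\rm FBS}\Big(\frac{s^2}{\theta_f}+\frac{t^2}{\theta_g}\Big)-2st\Big]+O(\varepsilon^3).$$
Since (8) fails, the bracket is negative for $s=\sqrt{\theta_f}$, $t=\sqrt{\theta_g}$. So $\kappa_\star>M/m$.

Let $(\hat z_f,\hat z_g)$ maximize (6). Wherever $N_+\le N_-$, the ratio is at most $M/m$. Hence $N_+>N_-$ at the maximizer, which means $\operatorname{Im}\hat z_f\cdot\operatorname{Im}\hat z_g>0$. Conjugating both points if necessary, we take both imaginary parts positive. From now on write $\rho=\rho_\star$.

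*Step 2: the parameters.* The numbers $\hat z_f+\hat z_g+c$ and $\hat z_f+\overline{\hat z_g}+c$ have the same positive real part. The imaginary part of the first exceeds the absolute imaginary part of the second. Their arguments can therefore be written as $\phi+\psi$ and $\phi-\psi$, with $\phi,\psi>0$ and $\phi+\psi<\pi/2$.

Equality of the real parts gives a number $k>0$ with
$$N_+=k\cos(\phi-\psi),\qquad N_-=k\cos(\phi+\psi).$$
Adding and subtracting the imaginary parts gives $\operatorname{Im}\hat z_f=k\sin\phi\cos\phi$ and $\operatorname{Im}\hat z_g=k\sin\psi\cos\psi$. Define
$$a=\operatorname{Re}\hat z_f+k\sin^2\phi,\qquad b=\operatorname{Re}\hat z_g+k\sin^2\psi.\tag{11}$$
The common real part is $k\cos(\phi-\psi)\cos(\phi+\psi)=k(1-\sin^2\phi-\sin^2\psi)$, so $a+b+c=k$. Moreover,
$$\hat z_f-a=ik\sin\phi\,e^{i\phi},\qquad\hat z_f-a+k=k\cos\phi\,e^{i\phi},\tag{12}$$
and likewise for $\hat z_g,b,\psi$. The equality $\Psi_\rho(\hat z_f,\hat z_g)=r$ becomes
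$$r/k=\rho\cos\phi\cos\psi-\sin\phi\sin\psi.\tag{13}$$
Set
$$t_f=\frac{r\sin\phi}{k\sin\psi},\qquad t_g=\frac{r\sin\psi}{k\sin\phi},\qquad\rho_f=\rho\,\frac{\tan\phi}{\tan\psi},\qquad\rho_g=\rho\,\frac{\tan\psi}{\tan\phi}.$$
Then $t_ft_g=r^2/k^2$ and $\rho_f\rho_g=\rho^2$. By (13), $t_f=\rho_f\cos^2\phi-\sin^2\phi$.

*Step 3: verification of (9).* Let
$$Q(z)=|z-a|^2+k^2t_f-\rho_f|z-a+k|^2.$$
By (12), $Q(\hat z_f)=0$. Writing gradients in the plane as complex numbers, we have
$$\nabla_{z_f}\Psi_\rho(\hat z_f,\hat z_g)=e^{i\phi}(\rho\cos\psi-i\sin\psi)\ne0,\qquad \nabla Q(\hat z_f)=-2k\,\frac{\sin\phi}{\sin\psi}\,e^{i\phi}(\rho\cos\psi-i\sin\psi).$$
The point $\hat z_f$ minimizes $\Psi_\rho(\cdot,\hat z_g)$ over $K_f$. So it lies on the boundary, and $-\nabla_{z_f}\Psi_\rho$ is an outward normal there. Hence $\nabla Q(\hat z_f)=\gamma\nabla\chi_f(\hat z_f)$ for some $\gamma>0$.

The function $Q-\gamma\chi_f$ has the form $c_2|z|^2+c_1\operatorname{Re}z+c_0$ with real coefficients. Its gradient $2c_2z+c_1$ vanishes at the nonreal point $\hat z_f$, so $c_2=c_1=0$. Its value there is zero, so $c_0=0$. Thus $Q=\gamma\chi_f$, which proves the first line of (9).

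Also $Q(a)=k^2(t_f-\rho_f)<0$, so $a\in(\mu_f,L_f)$. Exchanging $f$ with $g$ leaves $N_\pm$ unchanged and exchanges $\phi$ with $\psi$. This gives the second line of (9) and $b\in(\mu_g,L_g)$. Fact 4 now proves (a).

*Part (c).* The spectral radius is at most $\rho_\star$ by (a). If (8) holds, the Hessians $\mu_fI,\mu_gI,\mu_hI$ give $T=\rho_\star I$. Otherwise, note that with the parameters (7),
$$\zeta=\frac{(z_f-a)(z_g-b)-k(z_h-c)}{(z_f-a+k)(z_g-b+k)}.$$
For $0<r'<r$, (12) gives
$$\zeta\big(\hat z_f,\ \overline{\hat z_g},\ c-r'e^{i(\phi-\psi)}\big)=\frac{\sin\phi\sin\psi+r'/k}{\cos\phi\cos\psi}.$$
By Fact 3, this is an eigenvalue for some planar instance. By (13), it tends to $\rho_\star$ as $r'\to r$. ∎

**Proof of Theorem 2.** The preceding proof established (i)⇔(ii) and the final claim. Theorem 1(a) gives (ii)⇒(iii). We assume (iii) and derive (8).

*Step 1: normalization.* Put $p=\mu_f+1/\alpha$, $q=\mu_g+1/\beta$, and
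$$w_f=z_f-\mu_f,\qquad w_g=z_g-\mu_g,\qquad w_h=z_h+\mu_f+\mu_g.$$
Then $w_h$ ranges over the disk with diameter $[m,M]$. For a constant $\eta>0$,
$$\zeta=1-\eta\omega,\qquad\omega=\frac{w_f+w_g+w_h}{(1+w_f/p)(1+w_g/q)}.$$
Real triples correspond to planar instances with $T=\zeta I$. Taking $w_f=w_g=0$ and using (5) gives $\eta=2/(M+m)$. So, for real $\omega$, the bound $|\zeta|\le\rho_{\rm FBS}$ means $\omega\in[m,M]$.

Taking $w_g=0$, small $w_f>0$, and $w_h\in\{m,M\}$ shows $p\in[m,M]$. Likewise $q\in[m,M]$.

*Step 2: two quadratic forms.* Fix $\omega\in\{m,M\}$ and real $s,t$. Take $w_f=\pi_f(ps\varepsilon)$ and $w_g=\pi_g(qt\varepsilon)$, and solve for $w_h$:
$$w_h-\omega=\Big(\frac\omega p-1\Big)w_f+\Big(\frac\omega q-1\Big)w_g+\frac{\omega\, w_fw_g}{pq}.$$
This $w_h$ cannot lie in the open disk, since Fact 3 would then give an eigenvalue of modulus greater than $\rho_{\rm FBS}$. For $\omega=m$ and $\omega=M$ respectively, this says
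$$\frac{|w_h-m|^2}{2r}-\operatorname{Re}(w_h-m)\ge0,\qquad\frac{|w_h-M|^2}{2r}+\operatorname{Re}(w_h-M)\ge0.$$
Divide by $\varepsilon^2$ and let $\varepsilon\to0$. We find that both of the following forms are positive semidefinite:
$$\begin{aligned}\Phi_m(s,t)&=\frac{\big((p-m)s+(q-m)t\big)^2}{2r}+\frac{p(p-m)}{\ell_f}s^2+\frac{q(q-m)}{\ell_g}t^2+m\,st,\\ \Phi_M(s,t)&=\frac{\big((M-p)s+(M-q)t\big)^2}{2r}+\frac{p(M-p)}{\ell_f}s^2+\frac{q(M-q)}{\ell_g}t^2-M\,st.\end{aligned}$$
If $p$ or $q$ were an endpoint of $[m,M]$, one form would have a zero diagonal entry and a nonzero cross term. Hence $p,q\in(m,M)$.

Put $G=\sqrt{pq}$, $G_1=\sqrt{(p-m)(q-m)}$ and $G_2=\sqrt{(M-p)(M-q)}$. Expanding gives
$$M\,\Phi_m\Big(\frac{s}{\sqrt{p-m}},\frac{-t}{\sqrt{q-m}}\Big)+m\,\Phi_M\Big(\frac{s}{\sqrt{M-p}},\frac{t}{\sqrt{M-q}}\Big)=\frac{p}{\theta_f}s^2+\frac{q}{\theta_g}t^2-\Gamma st,$$
where
$$\Gamma=\frac{MG_1-mG_2}{r}+mM\Big(\frac1{G_1}+\frac1{G_2}\Big).$$
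Therefore $\Gamma\le2G/\sqrt{\theta_f\theta_g}$. To obtain (8), it remains to show $\Gamma\ge2G/\rho_{\rm FBS}$.

*Step 3: the bound on $\Gamma$.* Let $\delta=(\sqrt p-\sqrt q)^2$. Then $G_1^2=(G-m)^2-m\delta$ and $G_2^2=(M-G)^2-M\delta$. Hence
$$G_1\ge G-m-\frac{m\delta}{2G_1},\qquad G_2\le M-G.$$
Substituting these into the first term of $\Gamma$ gives
$$\Gamma\ge\frac{2G}{\rho_{\rm FBS}}+mM\Big[\frac{1-\delta/(2r)}{G_1}+\frac1{G_2}-\frac2r\Big].$$
Write $p-m=2r\sin^2\sigma$ and $q-m=2r\sin^2\tau$ with $\sigma,\tau\in(0,\pi/2)$, and put $\gamma=\cos(\sigma-\tau)>0$. Then $G_1+G_2=2r\gamma$, and
$$\delta\le\big(\sqrt{p-m}-\sqrt{q-m}\big)^2=2r(\sin\sigma-\sin\tau)^2\le2r\sin^2(\sigma-\tau).$$
The last inequality follows from $0<\cos\frac{\sigma+\tau}2\le\cos\frac{\sigma-\tau}2$. Thus $1-\delta/(2r)\ge\gamma^2$. By Cauchy–Schwarz,
$$\frac{\gamma^2}{G_1}+\frac1{G_2}\ge\frac{(1+\gamma)^2}{2r\gamma}\ge\frac2r.$$
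So the bracket is nonnegative. ∎

**Proof of Theorem 3.** By translation, assume $z^0=0$. Let $\rho=\rho_\star$ and let $(\hat z_f,\hat z_g)$ maximize (6), so that $\Psi_\rho(\hat z_f,\hat z_g)=r$.

*Step 1: a planar identity.* Define the real-linear map $D\xi=\rho\operatorname{Re}\xi+i\operatorname{Im}\xi$. Its inverse satisfies $\rho D^{-1}y=\frac{1+\rho}2y+\frac{1-\rho}2\bar y$. For $|y|=1$, put $\xi=D^{-1}y$ and $\xi'=D^{-1}(\overline{\hat z_g}\,y)$. Then
$$\rho\big[(\hat z_f+c)\xi+\xi'\big]=\tfrac{1+\rho}2\big(\hat z_f+\overline{\hat z_g}+c\big)y+\tfrac{1-\rho}2\big(\hat z_f+\hat z_g+c\big)\bar y.$$
Choose $y$ so that the two terms on the right point in opposite directions. Their sum then has modulus $\Psi_\rho=r$. Hence there is $\epsilon\in\mathbb C$ with $|\epsilon|=r$ and
$$(\hat z_f+c)\xi+\xi'+\epsilon y/\rho=0.\tag{14}$$

*Step 2: the operators.* Let $e_1,e_2,\dots$ be the standard basis of $\ell^2(\mathbb N)$, and let $E_j=\operatorname{span}(e_1,\dots,e_j)$. For $j\ge0$, define the interlaced planes
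$$P_j=\operatorname{span}(e_{2j+1},e_{2j+2}),\qquad P_j'=\operatorname{span}(e_{2j+2},e_{2j+3}).$$
Identify each plane with $\mathbb C$ by sending its odd-indexed basis vector to $1$ and its even-indexed one to $i$. For $w\in\mathbb C$, put
$$\iota(w)=\sum_{j\ge0}\rho^j\big(\operatorname{Re}w\;e_{2j+1}+\operatorname{Im}w\;e_{2j+2}\big).$$
The component of $\iota(w)$ in $P_j$ is $\rho^jw$, and its component in $P'_j$ is $\rho^jDw$. Also,
$$\operatorname{dist}(\iota(w),E_{2n})=\rho^n\|\iota(w)\|.\tag{15}$$

Define three linear maps:

- $A$ multiplies by $\hat z_f$ on each $P_j$.
- $B_0$ multiplies by $\overline{\hat z_g}$ on each $P_j'$, and $B_0e_1=\mu_ge_1$.
- $S$ maps each $P'_j$ to $P_{j+1}$ by multiplication by $\epsilon$, and $Se_1=0$.

Let $x^\star=\iota(\xi)$. Comparing components gives
$$Ax^\star=\iota(\hat z_f\xi),\qquad \delta_B:=\iota(\xi')-B_0x^\star\in E_1,\qquad\delta_C:=\iota(\epsilon y/\rho)-Sx^\star\in E_2.$$
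Set $Bx=B_0x+\delta_B$ and $Cx=cx+Sx+\delta_C$.

Inequality (2) is preserved by orthogonal sums, and $\|S\|=r$. So $A\in\mathcal D_f$, $B\in\mathcal D_g$ and $C\in\mathcal D_h$. By (14), $(A+B+C)x^\star=0$, and this zero is unique because $m>0$. Moreover,
$$z^\star=x^\star+\beta Bx^\star=\iota(\xi+\beta\xi')\neq0,$$
since $D(\xi+\beta\xi')=(1+\beta\overline{\hat z_g})y\ne0$.

For all $\gamma>0$ and $j\ge0$, the block structure gives
$$J_{\gamma B}(E_{2j+1})\subseteq E_{2j+1},\qquad C(E_{2j+1})\subseteq E_{2j+2},\qquad J_{\gamma A}(E_{2j+2})\subseteq E_{2j+2}.\tag{16}$$

If $L_f,L_g<\infty$, replace the blocks of $A$ and $B_0$ by the symmetric maps from the proof of Fact 3 that send $\xi\mapsto\hat z_f\xi$ and $y\mapsto\overline{\hat z_g}y$. All the properties above are unchanged.

*Step 3: the resisting oracle.* For a linear isometry $U:\ell^2(\mathbb N)\to\mathcal H$, put $u_j=Ue_j$ and $\Pi=I-UU^*$. Define
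$$A_U=UAU^*+\mu_f\Pi,\qquad B_U=UBU^*+\mu_g\Pi,\qquad C_U=UCU^*+c\,\Pi.$$
These operators lie in the required classes, and their sum vanishes at $Ux^\star$. The resolvents split in the same way. For instance, $J_{\gamma B_U}=UJ_{\gamma B}U^*+(1+\gamma\mu_g)^{-1}\Pi$.

We choose the $u_j$ while the method runs. Each new $u_j$ is a unit vector orthogonal to the earlier ones and to every point queried so far. In round $j=0,\dots,n-1$, choose $u_{2j+1}$ once the query to $B$ is announced, and $u_{2j+2}$ once the query to $C$ is announced.

This rule ensures that $U^*$ maps the three queries of round $j$ into $E_{2j+1}$, $E_{2j+1}$ and $E_{2j+2}$, whatever the later choices are. By (16), each answer depends only on vectors already chosen, so it can be returned to the method.

After the output $z^n$ is announced, choose the remaining $u_j$ orthogonal to it as well. All answers agree with the resulting $U$, and $U^*z^n\in E_{2n}$. By (15),
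$$\|z^n-Uz^\star\|\ge\|U^*z^n-z^\star\|\ge\rho^n\|z^\star\|=\rho^n\|z^0-Uz^\star\|.$$
Thus $(A_U,B_U,C_U)$ is the required instance. ∎

**Proof of Corollary 4.** Let $\ell_f=\ell_g=\ell$. Then (8) rearranges to $2m\ell\le M^2-m^2$, that is, $\nu\le M$. Suppose $\nu>M$.

Replacing both $z_f-\mu_f$ and $z_g-\mu_g$ by their mean $w$ preserves $N_+$ and does not increase $N_-$. After this replacement,
$$N_-=m+r+2\operatorname{Re}w,\qquad N_+^2\le(m+r)^2+4(m+r+\ell)\operatorname{Re}w,$$
with equality on the boundary circle. Put $s=N_++r$ and eliminate $\operatorname{Re}w$ to get
$$\frac{N_++r}{N_--r}\le\frac{2(m+r+\ell)}{s+\nu^2/s-2r}\le\frac{m+r+\ell}{\nu-r}.$$
On the circle, $s$ ranges over $[M,M+2\ell]$, which contains $\nu$. So the bound is attained. At this maximizer, $\phi=\psi$ and $k=N_+=\nu-r$. By (11), $a-\mu_f=b-\mu_g$, and $a+b+c=k$ gives their value.

For the general lower bound, note that $\kappa_\star$ is nondecreasing in $\ell_f$ and $\ell_g$. If $\nu>M$, then $\kappa_\star\ge(m+\ell)/\nu\ge\sqrt{\ell/(2m)}$. If $\nu\le M$, then $\kappa_\star\ge M/m\ge\sqrt{2\ell/m}$.

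For the upper bound, say $\ell=\ell_g$, and put $x=\operatorname{Re}z_g-\mu_g$. Then $N_+\le N_-+2\sqrt{\ell x}$ and $N_--r\ge m+x$. The ratio in (6) is therefore at most
$$1+\frac{2r}{m}+\frac{2\sqrt{\ell x}}{m+x}\le\frac Mm+\sqrt{\frac\ell m}.\qquad∎$$

### 2.2. Comparison with previous results

**Comparison with Yi and Ryu [1] and Lee, Yi, and Ryu [3].** Their rates are Lipschitz bounds for $\alpha=\beta$. By Theorem 1(b), none of them is below $\rho_\star$ for any choice of parameters. When $\mu_f=\mu_g$, the sufficiency of (8) can be recovered by inserting our parameters into [1, Theorem 1].

When (8) holds and $\mu_f\neq\mu_g$, every tuning with $\alpha=\beta$ is strictly worse than ours. To see this, use the notation from the proof of Theorem 2. A Lipschitz bound of $\rho_{\rm FBS}$ forces $|\omega-(m+r)|\le r$ everywhere. At $w_f=\pi_f(\varepsilon)$, $w_g=0$, $w_h=m+r+ir$, we have
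$$\operatorname{Im}\omega=r+\varepsilon\Big(1-\frac{m+r}{p}\Big)+O(\varepsilon^2).$$
Hence $p=m+r$, and likewise $q=m+r$. So $1/\alpha-1/\beta=\mu_g-\mu_f\ne0$.

Yi and Ryu also observed numerically, in one example, that optimizing the weight in their Cauchy–Schwarz step appears to give a tight factor. The proof of Theorem 1 shows that this step loses nothing at the optimal parameters, for all admissible constants.

**Comparison with two-operator results [8, 9, 10].** These works optimize within a family of splittings that have no forward step. The threshold (8) has no counterpart there, since $\rho_{\rm FBS}$ vanishes when $r=0$.

**Comparison with FBS.** Tuned DYS never has a smaller worst-case factor than tuned FBS, so the advantage reported in [1] is one between particular bounds. However, the two methods tie on a large set of constants. For nonsmooth $g$, condition (8) reads
$$L_f-\mu_f\le\frac{(M+m)(M-m)^2}{4Mm}.$$
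For large $M/m$, splitting is thus free until $(L_f-\mu_f)/m$ reaches about $(M/m)^2/4$.

## 3. Discussion and conclusion

Formula (6) identifies the cost of splitting. The denominator of $1-\zeta$ has the same modulus at $z_g$ and $\bar z_g$, while the sum in the numerator does not. Splitting is free exactly when this conjugation never raises the ratio above the condition number $M/m$ that FBS already faces. A maximizer of the same ratio yields the optimal parameters and an instance that is hard for every cyclic method.

Three limits on these results should be noted.

1. The operator $C$ in Theorem 3 is not a gradient, so the theorem does not rule out Nesterov-type acceleration in $h$. It shows that a faster cyclic method must use information about the three operators beyond membership in $\mathcal D_f,\mathcal D_g,\mathcal D_h$.
2. Theorem 3 does not cover non-cyclic schedules of oracle calls.
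3. When (8) fails, $\rho_\star$ is the best contraction factor on convex problems and the exact worst-case asymptotic rate of our tuning. Every tuning then has a worst-case asymptotic rate above $\rho_{\rm FBS}$. We have not determined whether another tuning can have an asymptotic rate on convex problems strictly between $\rho_{\rm FBS}$ and $\rho_\star$.
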